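# On the Problem of Local Minima Beyond Linear Separability

Claude

*Autonomous unpublished manuscript*

**Abstract—For linearly separable patterns, the cost surface of a network with one hidden layer is benign however large the training set is. This paper determines which other classification problems admit such a guarantee, for a family of sigmoids that includes the error function and the arctangent. If the patterns lie on a line and the class changes $k$ times, then $k$ hidden neurons remove every bad valley, for any distribution of the patterns. With the error function and a convex loss, the same holds in every dimension for Gaussian inputs whose class depends on one direction. On arbitrary training sets in dimension two or more, no problem other than a linearly separable one is safe at any width. Even one mislabeled pattern allows a strict suboptimal minimum to be placed arbitrarily close to any given network. For the logistic function, no width is safe even on a line with six class changes.**

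**Index Terms—Backpropagation, bad valleys, class alternations, label noise, maximum principle, sigmoidal networks.**

## I. Introduction

Most guarantees on the cost surface explored by backpropagation (BP) require about as many hidden neurons as patterns [14], [16], [17], [22], even when the input is a scalar [13]. The theorem of Gori and Tesi [9] is of a different kind. It assumes that the classes are linearly separable, and in return the network need not grow with the training set. Its authors expected it to explain also the success of BP on "quasi-linearly separable" patterns, and they left the nonseparable case open. This raises a basic question: *for which classification problems does a network of fixed size have a benign cost surface on every training set?*

Later results that do not tie the width to the number of patterns concern separable data [5], [15], classes on different subspaces [15], or error bounds under label noise for well-behaved distributions [7]. The work closest to our positive result is that of Safran, Vardi, and Lee [20] on ReLU networks with one input. Under an assumption on the distribution, they show that gradient flow from a random start succeeds at a width nearly linear in the size of the target network. For planar ReLU regression, the number of distinct neurons at certain stationary points is bounded in [23]. On the negative side, suboptimal minima are known for single neurons [21], and suboptimal minima or valleys for arbitrarily wide networks [6], [15], [22]. These examples rely on flat minima or on targets chosen to suit the network, and do not answer the question above.

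We answer it for the distribution functions of Student's laws, a family that runs from the arctangent to the error function. A fixed width removes the bad valleys on all training sets if and only if the problem is linearly separable, or is one dimensional with finitely many class changes. In the second case, one neuron per class change suffices. This is exactly the number of threshold units needed merely to represent the classes. The result holds for every distribution and every decreasing loss, and it covers valleys that extend to infinity.

The positive result joins the sign argument of [9] to a differential equation. The correlation between the delta errors and a hidden neuron solves an elliptic or parabolic equation in the weights of that neuron, and the labels control the oscillation of its boundary values. Bounding critical points by boundary oscillation is classical for such equations [1], [2], and is familiar from scale-space filtering [3] and Gaussian mixtures [12]. Harmonicity was applied to network learning, in another way, in [18]. We also borrow the use of a penalty and a spare neuron from [4], [10], and the Hessian of a single neuron from [8].

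Section II fixes the notation. Section III gives conditions for optimal learning, and Section IV shows where they stop. Sections V and VI contain a discussion and the conclusions. The proofs are collected in the Appendix.

## II. Networks, Learning Environments, and Costs

- *Network.* With $m\ge1$ hidden neurons and weights $\Theta=(c,(a_j,w_j,b_j)_{j\le m})$, the activation of the output neuron is
$$f(x)=c+\sum_{j=1}^m a_j\,\sigma(z_j(x)),\qquad z_j(x)=w_j\cdot x+b_j,\quad x\in\mathbb R^d .$$
The function $\sigma$ is either the *logistic* function $1/(1+e^{-z})$ or a *Student sigmoid*, that is, a distribution function with
$$\sigma'(z)\propto(1+z^2/\nu)^{-(\nu+1)/2},\qquad 0<\nu\le\infty. \tag{1}$$
The case $\nu=\infty$ means $\sigma'\propto e^{-z^2/2}$. Up to affine changes, $\nu=1,2,\infty$ give $\arctan z$, $z/\sqrt{1+z^2}$, and $\operatorname{erf}z$. In all cases $\sigma(-z)=1-\sigma(z)$.

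- *Learning environment.* This is a probability distribution $\mu$ of pairs $(x,y)$ with $y=\pm1$. A *training set* is a uniform distribution on finitely many distinct labeled patterns. An environment on the line has $k$ *alternations* if $\mathbb R$ splits into consecutive intervals $I_0,\dots,I_k$ of positive probability, on which the label is constant and alternates.

- *Cost.* We put
$$E(\Theta)=\int\ell(yf(x))\,d\mu,$$
where $\ell$ is $C^2$, $\ell'<0$, and $\ell(+\infty)=0$. Convexity is not assumed. We call $\ell$ *proper* if
$$\pi(F)=\frac{\ell'(-F)}{\ell'(F)+\ell'(-F)}$$
has a positive derivative, which implies $\ell''(0)>0$. The cross-entropy $\log(1+e^{-v})$ is proper. So is $\frac12(1-\sigma(v))^2$, the quadratic cost with asymptotic targets used in [9].

A *valley* is a connected component of a set $\{E<e\}$. It is *bad* if the infimum of $E$ on it exceeds $\inf E$ [16]. A *trap* is a stationary point with a positive definite Hessian and a cost above $\inf E$. Every trap lies in a bad valley.

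The delta errors of BP form the signed measure $dr=y\,\ell'(yf)\,d\mu$, whose sign is $-y$ whatever the weights are. Its *potential* is
$$\varphi(w,b)=\int\sigma(w\cdot x+b)\,dr .$$
The derivatives of $E$ with respect to $c$, $a_j$, and $(w_j,b_j)$ are
$$\int dr,\qquad \varphi(w_j,b_j),\qquad a_j\nabla\varphi(w_j,b_j). \tag{2}$$
For bounded environments, the second derivative in a direction $v$ is
$$\partial_v^2E=\int\ell''(yf)(\partial_vf)^2\,d\mu+\int\partial_v^2f\,dr. \tag{3}$$

## III. Conditions for Optimal Learning of Nonseparable Classes

**Theorem 1:** Let $\sigma$ be a Student sigmoid, and let $\mu$ be any environment on the line with $k\ge1$ alternations.

1. At every stationary point, $f$ can be written with at most $\max(0,\lfloor k/2\rfloor-1)$ hidden neurons. If $m\ge\lfloor k/2\rfloor$, every point of the weight space starts a path along which $E$ is nonincreasing and not constant. In particular, there is no strict local minimum.
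2. If $m\ge k$, every point of the weight space starts a continuous path along which $E$ never exceeds its initial value and tends to zero. In particular, there is no bad valley.

*Proof:* Given in Appendix A. □

The number of patterns, their spacing, and their frequencies play no role. Since a wrong label adds at most two alternations, a separable training set on the line with $n$ wrong labels needs only $2n+1$ neurons.

The widths are close to what representation alone demands. For the arctangent, $f'$ is a rational function with a numerator of degree at most $2m-2$. For the error function, $f'$ also has at most $2m-2$ zeros when the $|w_j|$ are distinct and nonzero [12]. In both cases, separating a training set requires $k\le2m-1$. Hence *any such network that can separate the training set has no strict local minimum*, and the width in part 2 is optimal within a factor of two.

The result passes to many inputs when the remaining directions carry Gaussian noise.

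**Theorem 2:** Let $\nu=\infty$ and let $\ell$ be convex. Suppose that, in some affine coordinates, $x=(s,\xi)$, where $\xi\in\mathbb R^{d-1}$ is standard Gaussian and independent of $(s,y)$. Suppose also that the law of $(s,y)$ has $k\ge1$ alternations. If $m\ge k$, the conclusion of Theorem 1.2 holds.

*Proof:* Given in Appendix A. □

This covers every Gaussian input distribution whose class is a function of one projection with $k$ sign changes. The network is fully connected and is not told the projection, and its width does not depend on $d$.

## IV. Local Minima at Every Width

In this section, $\ell$ is proper and, unless otherwise stated, $\sigma$ is logistic or a Student sigmoid. We first consider the smallest possible departure from linear separability.

**Theorem 3:** Let $d\ge2$. Label the two open sides of a hyperplane by $+1$ and $-1$, and fix any point $x_0$ off the hyperplane. For every $m$, every $\Theta$, and every $\epsilon>0$, there is a training set such that

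1. it contains $x_0$ with the wrong label, and all its other patterns are correctly labeled;
2. its cost has a trap $\Theta'$ with $|\Theta'-\Theta|<\epsilon$ and $\inf E<\epsilon E(\Theta')$.

*Proof:* Given in Appendix B. □

Without the wrong label, no network is a trap. With it, the possible traps are dense in the weight space.

Correct labels produce the same effect as soon as the decision boundary is not a hyperplane. A *concept* is a pair $A_+,A_-$ of disjoint nonempty open sets whose union is dense in $\mathbb R^d$. Its training sets are those with positive patterns in $A_+$ and negative patterns in $A_-$.

**Theorem 4:** Consider a concept that is not linearly separable, with $d\ge2$, or a concept on the line whose training sets have unboundedly many alternations. For every $m$, $\Theta$, and $\epsilon>0$, one of its training sets satisfies conclusion 2 of Theorem 3.

*Proof:* Given in Appendix B. □

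**Corollary 1:** Let $\sigma$ be a Student sigmoid. A concept admits a width at which none of its training sets has a bad valley if and only if it is linearly separable, or $d=1$ and it has finitely many alternations.

*Proof:* Given in Appendix B. □

The logistic function is often treated as interchangeable with the error function. In Theorem 1 it is not.

**Theorem 5:** Let $\sigma$ be logistic. Split the line into $k+1\ge7$ intervals of positive length, labeled alternately. For every $m\ge k$, there is a correctly labeled training set whose cost has a trap, although $\inf E=0$.

*Proof:* Given in Appendix C. □

### Example

The training sets of Theorems 3 and 4 have patterns close to the decision boundary. A wide gap between nonseparable classes need not remove the traps, however. We show this by stacking copies of the collinear triple $B,E,D$ from the example in [9].

Let $d\ge2$ and $m\ge2$. Take three small balls with collinear centers and labels $+,-,+$. Two neurons separate them, so $\inf E=0$. Write $x=(t,x')$, with the centers in $\{t=0\}$ and the middle one at the origin. Let $\gamma$ be a distribution of $x'$, concentrated near the two outer centers, with mean zero and nonsingular covariance $\Sigma$.

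Take $z_j=t-jL$, with $L$ as in Lemma 3 of the Appendix. Choose $3m+1$ small levels $t_i$ on which the functions $1,\sigma(z_j),\sigma'(z_j),t\sigma'(z_j)$ are independent. Choose $\rho_i>0$ such that every $\kappa_j=\sum_i\rho_i\sigma''(t_i-jL)$ is nonzero. Put $c=0$, and take $a_j$ with $a_j\kappa_j<0$, so small that $\ell''(\pm f)>0$ everywhere.

At level $t_i$, place negative patterns at $x'=0$ and positive patterns with law $\gamma$. Choose their masses so that, up to a common factor, the delta measure there is $\rho_i(\delta_0-\gamma)$. This measure annihilates all functions that are affine in $x'$, so the gradient vanishes. The last term of (3) is
$$-\sum_j a_j\kappa_j\,v_j^{\top}\Sigma v_j,$$
where $v_j$ is the variation of the $x'$ components of $w_j$. It is positive unless all $v_j=0$, and in that case the first term is positive for $v\ne0$. We thus have a trap, which passes to a training set by Remark 1 of the Appendix. □

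## V. Discussion

Our results concern the surface, and do not assert that a particular descent algorithm converges. Theorem 1 allows flat local minima, which occur in wide networks for reasons explained in [6], [8]. It shows that they can be left without raising the cost.

The width $k$ in Theorem 1.2 cannot always be replaced by $k-1$. Take the patterns $1,2,3,4$ with labels $-,+,-,+$, the cross-entropy, and $m=2$. A nearly linear neuron and a steep one separate the patterns. Every monotone $f$ has cost above $\ell(0)/2$. Approaching this value requires
$$(f(1),f(2),f(3),f(4))\to(-\infty,0,0,+\infty).$$
Two increasing neurons achieve this, but one neuron cannot, since $\sigma'$ is unimodal. In a valley just above this level, therefore, neither $a_jw_j$ can change sign, and the valley is bad. For large $k$, we have not determined the exact threshold between $k/2$ and $k$. The logistic case with $2\le k\le5$ also remains open.

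Theorem 3 is a worst-case statement, and does not contradict the experiments reported in [9]. It shows that near separability cannot by itself explain them: some assumption on the margin or on the distribution is needed. Likewise, the labels in the Example depend on one direction with $k=2$, so the distributional hypothesis of Theorem 2 cannot simply be dropped.

## VI. Conclusions

For Student sigmoids, we have identified the concepts on which a network of fixed size is free of bad valleys for all training sets. On the line, the required size is governed by the number of class changes, and not by the number of patterns. In higher dimension, linear separability is necessary as well as sufficient, and the guarantee does not survive one wrong label. Theorem 2 shows that positive results return when the input distribution has structure.

## Appendix

Lemma 1 shows that every critical point of the potential is a saddle. Lemma 2 bounds the number of saddles on a level set by means of the labels. Theorem 1 follows by minimizing a penalized cost over a compactified valley. Lemmas 3 and 4 show that patterns on a decision boundary can hold a network in place, which leads to Theorems 3 and 4. Theorem 5 uses the exponential tail of the logistic function.

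### A. The positive results

Let $\sigma$ and $\mu$ be as in Theorem 1. A *smooth trace* is a function $\sigma(wx+b)$ with $w>0$. Let $\mathcal N$ be the closure of the smooth traces in $L^1(\mu)$. Passing to pointwise convergent subsequences shows that $\mathcal N$ is compact and consists of

- the smooth traces;
- the constants in $[0,1]$;
- the *steps*, equal to 0 left of a point, to 1 right of it, and to any value in $[0,1]$ at that point.

The steps form an increasing path $S_t$ from 0 to 1, where $t=\int S_t\,d\mu$, and $\mathcal N$ is path connected.

For $1\le i\le k$, we call the indicator of $I_i\cup\dots\cup I_k$ a *boundary step*. It is *rising* if $y=+1$ on $I_i$, and *falling* otherwise. The numbers $k_+,k_-$ of rising and falling steps satisfy $k_++k_-=k$ and $\min(k_+,k_-)=\lfloor k/2\rfloor$.

If the parameters of a smooth trace $N_\lambda$ lie on the segment between those of $N_0$ and $N_1$, then $N_\lambda$ lies pointwise between $N_0$ and $N_1$. Hence, for every $N$,
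$$\|N_\lambda-N\|_1\le\|N_0-N\|_1+\|N_1-N\|_1. \tag{4}$$

Fix any bounded measurable $f$, with delta measure $r$. The potential extends continuously to $\mathcal N$ by $\varphi(N)=\int N\,dr$. Since $dr/d\mu$ has the strict sign $-y$, the function $t\mapsto\varphi(S_t)$ is strictly monotone while the step crosses any one $I_i$. Its local maxima in $(0,1)$ are exactly the falling steps. In particular, $\varphi$ is not constant.

**Lemma 1:** From each critical point $\theta$ of $\varphi$ in the half-plane $w>0$ issue four arcs, disjoint apart from $\theta$, on which $\varphi-\varphi(\theta)$ has the signs $+,-,+,-$ in cyclic order. In particular, $\varphi$ has no local extremum in this half-plane.

*Proof:* For small $\epsilon$, the function $\sigma$ is bounded and holomorphic on $|\operatorname{Im}z|<\epsilon(1+|\operatorname{Re}z|)$. Thus $\varphi$ is real analytic for $w>0$, and may be differentiated under the integral. Write $wx+b=(x-p)/s$ with $s>0$.

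If $\nu<\infty$, then (1) gives $(\nu+z^2)\sigma''+(\nu+1)z\sigma'=0$, whence
$$\nu\varphi_{pp}+\varphi_{ss}=\frac{\nu-1}{s}\,\varphi_s .$$
The lowest homogeneous term $P$ in the Taylor series of $\varphi-\varphi(\theta)$ has degree $n\ge2$ and satisfies $\nu P_{pp}+P_{ss}=0$. After rescaling it is harmonic, so it changes sign $2n\ge4$ times around the origin. Four short rays give the arcs.

If $\nu=\infty$, put $\tau=s^2/2$, so that $\varphi_\tau=\varphi_{pp}$. Let $n\ge1$ be least with $\partial_p^n\varphi(\theta)\ne0$. It exists because $\varphi$ is not constant, and $n\ge3$ because $\varphi_p=\varphi_\tau=0$ at $\theta$. Center the coordinates at $\theta$, and give $p,\tau$ the weights $1,2$. The lowest weighted term is a nonzero multiple of
$$\sum_j\frac{p^{n-2j}\tau^j}{(n-2j)!\,j!}.$$
At $\tau=-1$ this is a rescaled Hermite polynomial, with $n$ simple real zeros. Choose $p_1<\dots<p_4$ at which its signs alternate. The arcs are $(\lambda p_i,-\lambda^2)$ for small $\lambda>0$. □

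**Lemma 2:** Let $\eta\ge|\int dr|$, and let $n$ be the number of falling steps at which $\varphi>\eta$. Then $\varphi$ has at most $\max(0,n-1)$ critical points with $w>0$ and $\varphi=\eta$. The same holds for the level $-\eta$, with $n$ the number of rising steps at which $\varphi<-\eta$.

*Proof:* Let $U$ be a component of $\{w>0,\ \varphi>\eta\}$, and let $N$ maximize $\varphi$ on the closure of $U$ in $\mathcal N$. By (4), all smooth traces close enough to $N$ belong to $U$. Hence $N$ determines $U$, and $N$ is a local maximum of $\varphi$ on $\mathcal N$. It is not smooth, by Lemma 1. It is not constant, because $\varphi(N)>|\int dr|$. It is therefore a falling step, and there are at most $n$ components.

Form a multigraph whose vertices are these components. Each critical point at level $\eta$ gives an edge, which joins the components containing its two positive arcs. If there were at least $\max(1,n)$ edges, there would be a cycle, possibly a loop.

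Such a cycle gives a closed curve in the half-plane on which $\varphi\ge\eta$. The curve passes exactly once through some critical point $\theta$, along its two positive arcs. Near $\theta$, the two negative arcs lie on opposite sides of the curve, so their winding numbers differ by one. One of them thus enters a bounded component of the complement of the curve. This component lies in the convex hull of the curve, and $\varphi\ge\eta$ on its boundary. So $\varphi$ has a local minimum inside it, contrary to Lemma 1.

The last assertion follows by changing the signs of $y$ and $f$. □

**Proof of Theorem 1.1:** At a stationary point, $\int dr=0$. By (2) and the symmetry of $\sigma$, each neuron with $a_jw_j\ne0$ gives a critical point $\operatorname{sgn}(w_j)(w_j,b_j)$ of $\varphi$ at level zero. By both assertions of Lemma 2, there are at most $\max(0,\lfloor k/2\rfloor-1)$ such points. Neurons giving the same point can be merged, and the other neurons are constant. This proves the first claim.

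Now let $m\ge\lfloor k/2\rfloor$, and let $\Theta$ be arbitrary. If all $a_jw_j\neq0$ and the $m$ points are distinct, then $\Theta$ is not stationary, and we can descend. Otherwise, some $a_j$ can be brought to zero along a segment without changing $f$. We then move $(w_j,b_j)$ to a point where $\varphi\ne0$, and descend by varying $a_j$. □

**Proof of Theorem 1.2:** It suffices to show that $E$ has infimum zero on every valley. Indeed, part 1 leads from any $\Theta$ into $\{E<E(\Theta)\}$, and paths in successively lower valleys can then be concatenated.

Let $V$ be a component of $\{E<e\}$. It is open, and the map $(c,a_j,w_j,b_j)\mapsto(c+a_j,-a_j,-w_j,-b_j)$ preserves $f$. We may therefore assume that $V$ contains a point $\Theta^0$ with all $w_j>0$.

*Step 1: Compactification.* On $X=\mathbb R^{m+1}\times\mathcal N^m$, put $f=c+\sum a_jN_j$. The cost is continuous on $X$, and the ordinary networks with all $w_j>0$ are dense in $X$. Let $\hat V$ consist of the points of $X$ with $E<e$ that are limits of such networks from $V$.

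By (4), all such networks close enough to a point of $\hat V$ are joined to $V$ by segments in $\{E<e\}$, and so belong to $V$. Hence $\hat V$ is open. It is also closed in $X\cap\{E<e\}$. Consequently, a path in $X\cap\{E<e\}$ that starts in $\hat V$ stays there.

*Step 2: Penalization.* Choose $\eta>0$ so small that
$$J=E+\eta\Big(\tfrac12|c|+\sum_j|a_j|\Big)$$
satisfies $J(\Theta^0)<e$. The set $\hat V\cap\{J\le J(\Theta^0)\}$ is compact, so $J$ has a minimizer on $\hat V$. Let $r$ and $\varphi$ refer to this minimizer. Call neuron $j$ *active* if $a_j\ne0$. Varying $c$ and $a_j$ gives
$$\Big|\int dr\Big|\le\frac\eta2,\qquad
\varphi(N_j)=-\eta\operatorname{sgn}a_j\ \text{ if active},\qquad
|\varphi(N_j)|\le\eta\ \text{ otherwise}. \tag{5}$$

Active neurons with the same trace have the same sign. They can be merged along a path on which $f$ and $J$ are constant, so we assume that the active traces are distinct. By (5), none of them is constant. A smooth active trace is a critical point of $\varphi$.

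An active step must be a rising boundary step if $a_j>0$, and a falling one if $a_j<0$. In every other case, a small shift along $S_t$ increases $yf$ on a set of positive probability and leaves it unchanged elsewhere.

*Step 3: No active trace is smooth.* Suppose that the neurons with $a_j<0$ comprise $p$ steps and $s$ smooth traces. The $p$ steps have $\varphi=\eta$, so at most $k_--p$ falling steps have $\varphi>\eta$. Lemma 2 gives $p+s\le k_-$, with strict inequality if $s\ge1$. The same holds for the neurons with $a_j>0$, with $k_+$ in place of $k_-$.

If some active trace were smooth, at most $k-1<m$ neurons would thus be active. An inactive neuron can be moved anywhere in $\mathcal N$ without changing $f$ or $J$, and the point remains a minimizer in $\hat V$. By (5), $|\varphi|\le\eta$ on all of $\mathcal N$. The smooth active trace would then be an extremum of $\varphi$, contrary to Lemma 1.

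*Step 4: Descent to zero.* The active traces are now distinct boundary steps. Since $m\ge k$, inactive neurons can be moved to all the remaining boundary steps. The label $y$ is a linear combination of these $k$ steps and the constant 1. Hence $f+\lambda y$, $\lambda\ge0$, is realized by a path in $X$, along which $E$ decreases to zero. This path stays in $\hat V$, and so $\inf_VE=0$. □

**Proof of Theorem 2:** For $0\le\lambda\le1$ and an independent copy $\xi'$ of $\xi$, put
$$f_\lambda(s,\xi)=\mathbb E_{\xi'}\,f\big(s,\lambda\xi+\sqrt{1-\lambda^2}\,\xi'\big).$$
This averaging turns the neuron $\sigma(ws+v\cdot\xi+b)$ into
$$\sigma\!\left(\frac{ws+\lambda v\cdot\xi+b}{\sqrt{1+(1-\lambda^2)|v|^2}}\right).$$
Thus $f_\lambda$ is realized by a continuous path of weights, with $f_1=f$. By Jensen's inequality, and because $\lambda\xi+\sqrt{1-\lambda^2}\xi'$ is again standard Gaussian and independent of $(s,y)$, the cost of $f_\lambda$ is at most that of $f$. The network $f_0$ depends only on $s$, and Theorem 1.2 continues the path. □

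### B. Traps produced by the decision boundary

**Remark 1:** If environments supported in a fixed bounded set converge weakly, their costs converge in $C^2$ on bounded sets of weights. A minimum with a positive definite Hessian therefore persists, and moves arbitrarily little. We may thus displace repeated patterns to distinct nearby points, or approximate an environment by a training set.

We use the following properties of all our sigmoids. The function $\sigma'$ is even, $\sigma''(z)<0$ for $z>0$, and as $|z|\to\infty$,
$$z\sigma'(z)\to0,\qquad z^2\sigma''(z)\to0,\qquad \liminf|z\sigma''(z)/\sigma'(z)|>0. \tag{6}$$

**Lemma 3:** Let $a_j\neq0$ and $z_j=t-jL$, where $t$ is one coordinate of $x$. For large $L$, the partial derivatives of $f$ with respect to the weights are linearly independent on every open subset of $\mathbb R^d$.

*Proof:* By analyticity, and by separating the terms in the other coordinates, it suffices to exclude a nontrivial identity on the line of the form
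$$C+\sum_j\big[\alpha_j\sigma(z_j)+(\beta_j+\gamma_jz_j)\sigma'(z_j)\big]=0 .$$
Suppose that such identities exist for arbitrarily large $L$. Normalize their coefficients and pass to a nonzero limit. Putting $t=jL+z$ and using (6), we obtain
$$C_j+\alpha_j\sigma(z)+(\beta_j+\gamma_jz)\sigma'(z)=0$$
for some constant $C_j$. Letting $z\to\pm\infty$ gives $C_j=\alpha_j=0$. Then $\beta_j=\gamma_j=0$ for all $j$, and finally $C=0$, a contradiction. □

**Lemma 4:** Suppose that, for some weights, the $P$ partial derivatives of $f$ are linearly independent on a set $Z$. Then there are points $u_1,\dots,u_P\in Z$ and a dense set of weights $\Theta^*$ with the following properties.

1. The map $\Theta\mapsto(f(u_i))_i$ has an invertible derivative at $\Theta^*$, and the numbers $\pi_i=\pi(f_{\Theta^*}(u_i))$ are rational.
2. Give each $u_i$ any positive mass, with a fraction $\pi_i$ of positive labels. The resulting cost has a minimum with a positive definite Hessian at $\Theta^*$.

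*Proof:* Choose the $u_i$ so that the Jacobian determinant is nonzero at the given weights. By analyticity, it is nonzero on a dense open set. There the map is open, and $\pi'>0$, which gives property 1.

The cost at $u_i$ is a multiple of $h_i(F)=\pi_i\ell(F)+(1-\pi_i)\ell(-F)$, and
$$h_i'(F)=(\pi_i-\pi(F))\,(\ell'(F)+\ell'(-F)).$$
Thus $h_i'=0$ and $h_i''>0$ at $F=f_{\Theta^*}(u_i)$. This gives property 2. □

**Proof of Theorem 3:** Write $x=(x',s)$, so that the correct label is $\operatorname{sgn}s$. Write $w_j=(w_j',n_j)$ and $\Theta=(\Theta_H,n)$, where $\Theta_H$ describes the network on the hyperplane $H=\{s=0\}$.

*Step 1: Holding $\Theta_H$.* Apply Lemmas 3 and 4 on $H$, which has dimension $d-1\ge1$. We obtain finitely many patterns on $H$, with repetitions, whose summed cost $E_H(\Theta_H)$ has a nondegenerate minimum at a point $\Theta_H^*$ as close to $\Theta_H$ as we wish. Property 1 forces $a_j\ne0$ and $w_j'\ne0$. Choose $n^*$ near $n$ so that the $w_j$ are pairwise nonparallel, and put $\Theta^*=(\Theta_H^*,n^*)$.

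*Step 2: Holding $n$.* We add $m$ positive patterns $x_1,\dots,x_m$ at a large height $s=L$. Let $G$ be the summed cost of these and of $x_0$. Since $x_0$ is mislabeled, at $\Theta^*$ we have
$$\frac{\partial G}{\partial n_j}=a_j\Big[\beta_j-\sum_{i=1}^m|\ell'(f(x_i))|\,L\sigma'(z_j(x_i))\Big], \tag{7}$$
where $\beta_j=|\ell'(y_0f(x_0))|\,|s_0|\,\sigma'(z_j(x_0))>0$.

Choose a vector $e_j$ with last coordinate 1 such that $w_j\cdot e_j=0$ and $w_i\cdot e_j\ne0$ for $i\ne j$. For $t_j$ in a compact subset of $(0,\infty)$, define $\zeta_j$ by
$$L\sigma'(\zeta_j)=t_j,\qquad\operatorname{sgn}\zeta_j=\operatorname{sgn}a_j.$$
By (6), $|\zeta_j|\to\infty$ and $\zeta_j=o(L)$ as $L\to\infty$. Obtain $x_j$ by moving $Le_j$ along $(w_j',0)$ until $z_j(x_j)=\zeta_j$.

Then $x_j=Le_j+o(L)$. For $i\ne j$, (6) gives
$$L\sigma'(z_i(x_j))\to0,\qquad L^2\sigma''(z_i(x_j))\to0.$$
Moreover, $f(x_j)$ tends to a constant $F_j$ that does not depend on $t$. The bracket in (7) is therefore $\beta_j-|\ell'(F_j)|t_j+o(1)$, with an error that is continuous in $t$ and uniformly small. For large $L$, Brouwer's theorem provides $t$ for which all the brackets vanish.

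Consider now the Hessian of $G$ in $n$. All its terms remain bounded, except for the diagonal terms
$$\ell'(f(x_j))\,a_j\sigma''(\zeta_j)L^2 .$$
These are positive. By (6), they are at least a constant multiple of $L/|\zeta_j|$, which tends to infinity. Fix $L$ so large that this Hessian is positive definite.

*Step 3: Combining the patterns.* Repeat the patterns on $H$ $M$ times. Stationarity of $ME_H+G$ means
$$\nabla E_H+M^{-1}\nabla_{\Theta_H}G=0,\qquad\nabla_nG=0.$$
At $M^{-1}=0$, the point $\Theta^*$ solves this system with an invertible block-triangular Jacobian. For large $M$, there is thus a solution tending to $\Theta^*$. The Hessian there is positive definite, because the Schur complement of its $n$ block is $M\nabla^2E_H+O(1)$.

Let $T$ be the total number of patterns. As $M\to\infty$, the average cost at this minimum tends to some $h>0$. Displace the patterns on $H$ to distinct points on their correct sides, using Remark 1. One steep neuron, with outputs between $-K$ and $K$, now shows that
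$$\inf E\le\ell(K)+\ell(-K)/T.$$
Choosing $K$ large, then $M$ large, and then the displacement small proves the theorem. □

**Proof of Theorem 4:** Let $Z=\overline{A_+}\cap\overline{A_-}$. The two closures cover $\mathbb R^d$, so every segment from $A_+$ to $A_-$ meets $Z$ at an interior point. We check the hypothesis of Lemma 4 for the network of Lemma 3. Let $g$ be a linear combination of its partial derivatives that vanishes on $Z$.

Suppose first that $d\ge2$. There are three collinear points of $A_+\cup A_-$ with alternating labels. Otherwise, both closures would be convex, with disjoint interiors, and the concept would be linearly separable. Choose the coordinate $t$ to be constant on the line through these points. Every nearby parallel line contains two distinct points of $Z$, and $g$ is affine on it. Hence $g$ vanishes on an open set, and its coefficients are zero.

If $d=1$, then $Z$ is infinite. The analytic function $g'$ is built from rational functions, exponentials, and logarithms. By Hardy's theorem [11], it is either identically zero or free of zeros near $\pm\infty$. Thus $g$ is either zero or has finitely many zeros, and again its coefficients vanish.

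Apply Lemma 4 with rational masses, giving $u_1$ the mass $1-\delta$. Displace all the patterns into their own classes. Do this so that the positive and the negative patterns coming from $u_1$ lie in two disjoint balls. One steep neuron separates these balls, whence
$$\inf E\le\ell(K)+\delta\,\ell(-K).$$
The cost at the minimum stays bounded away from zero as $\delta\to0$. We choose $K$, then $\delta$, and then the displacement. □

**Proof of Corollary 1:** Necessity is Theorem 4, and Theorem 1.2 covers the nonseparable training sets on the line. For a separable training set, we use the sign argument of [9]. Let $s(x)$ be affine with $ys>0$ on all the patterns. Every valley contains a point with $a_1\ne0$. Adding $\lambda\operatorname{sgn}(a_1)s$ to $z_1$, with $\lambda$ increasing, increases every $yf$. Eventually, $g=\operatorname{sgn}(a_1)(2\sigma(z_1)-1)$ satisfies $yg>0$ on all the patterns. Adding growing multiples of $g$ to $f$ then decreases $E$ to zero. □

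### C. The logistic function

**Proof of Theorem 5:** We use the last seven intervals. By symmetry, assume that $y=-1$ on the last one, and fix a compact interval $I$ of positive length in its interior. Call a signed measure $r$ *admissible* if it consists of a continuous positive density on $I$ and finitely many atoms, which are interior to the intervals and have sign $-y$.

Put $\Lambda(w)=\int e^{wx}dr$. We construct an admissible $r$ whose potential has $m$ nondegenerate minima of value zero, with distinct slopes $w>1$. The construction is inductive, and maintains the conditions
$$\Lambda(0)=\Lambda(1)=\Lambda'(1)=\Lambda''(1)=\Lambda(2)=0,\qquad
A:=\tfrac16\Lambda'''(1)>0,\quad B:=2\Lambda'(2)>0. \tag{8}$$

*Start.* Take one atom in each of the first six intervals, and Lebesgue measure on $I$. For some nonzero combination of these seven measures, $\Lambda$ vanishes at $0,1,1,1,\frac32,2$, counted with multiplicity. By the Descartes–Laguerre rule [19, Part V], the number of real zeros of $\Lambda$, with multiplicity, is at most the number of sign changes of $r$. Hence the seven coefficients alternate strictly, and there are no further zeros. Taking the last coefficient positive makes $r$ admissible and $\Lambda$ positive for $w>2$. The inequalities in (8) follow.

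*Induction.* Suppose that $r$ satisfies (8) and already has some of the minima, with associated affine functions $z_i$. Let $\mathcal F$ be the span of
$$1,\quad e^x,\quad xe^x,\quad x^2e^x,\quad e^{2x},\quad\sigma(z_i),\quad\sigma'(z_i),\quad x\sigma'(z_i),$$
so that $r$ annihilates $\mathcal F$. For large $p$, put $q=e^{-p}$ and add to $r$ the measure
$$\rho\,q^{5/2}\big(e^{-5}\delta_{p+2}+e^{5}\delta_{p-2}\big),$$
where $\rho>0$ is bounded.

The integrals of this measure against a basis of $\mathcal F$ are $O(q^{1/2})$. By analyticity, the Gram matrix of the basis on $I$ is invertible. We can therefore cancel these integrals by changing the density on $I$ by $O(q^{1/2})$, linearly in $\rho$. Call the result $\tilde r$, with transform $\tilde\Lambda$ and potential $\tilde\varphi$.

For large $p$, the measure $\tilde r$ is admissible and annihilates $\mathcal F$. The old minima keep their positions and their value zero, and remain nondegenerate. Within complex distance $O(q^{1/2})$ of 1, we have $\tilde\Lambda'''\to6A$. Within the same distance of 2, we have $\tilde\Lambda'\to B/2$. Indeed, the new atoms contribute only $O(p^3q^{3/2})$ and $O(pq^{1/2})$, respectively. In particular, (8) persists.

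To find a new minimum, use the coordinates $(D,u)$ defined by
$$z=w(x-p-u),\qquad w=1+q^{1/2}e^{-u/2}D,$$
together with the identity
$$\sigma(z)=e^z-e^{2z}+\frac{e^{5z/2}}{2\cosh(z/2)} .$$
The first two terms integrate to
$$e^{-w(p+u)}\tilde\Lambda(w)-e^{-2w(p+u)}\tilde\Lambda(2w).$$
The third integrates to $O(q^3)$ on the old support, and is explicit on the two new atoms. Since $pq^{1/2}\to0$, Taylor's formula and (8) give
$$q^{-5/2}e^{5u/2}\,\tilde\varphi\ \longrightarrow\ AD^3-BD+\rho K(u), \tag{9}$$
where
$$K(u)=\tfrac12\operatorname{sech}(1-u/2)+\tfrac12\operatorname{sech}(1+u/2).$$
The convergence is uniform for bounded complex $D$ and small complex $u$, and both sides are affine in $\rho$. It therefore holds with derivatives.

We have $K'(0)=0$, and $K''(0)>0$ because $\sinh1>1$. At $D_0=\sqrt{B/(3A)}$ and $u=0$, the limit in (9) thus has a nondegenerate minimum. Its value, $-\frac23BD_0+\rho K(0)$, has a simple zero at some $\rho_0>0$. By the inverse function theorem, for large $p$ there is $\rho$ near $\rho_0$ for which the left side has a nondegenerate minimum of value zero near $(D_0,0)$. The same is then true of $\tilde\varphi$. The new slope exceeds 1 and is smaller than the previous slopes. This completes the induction.

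*The environment.* Place the hidden neurons at the $m$ minima. Put $c=0$, and take $a_j>0$ so small that $\ell''(\pm f)>0$ everywhere. Let $\mu$ be proportional to $|r|/|\ell'(yf)|$. Its delta measure is a positive multiple of $r$, so the gradient (2) vanishes.

In (3), the first term is nonnegative, and the last is positive whenever some $(w_j,b_j)$ varies. If only $c$ and the $a_j$ vary, the first term is positive. This is because $1,\sigma(z_1),\dots,\sigma(z_m)$ are analytic and have different exponential rates at $-\infty$, and so are independent on $I$. The Hessian is therefore positive definite, and Remark 1 gives a training set with a nondegenerate minimum. Its cost is positive, whereas $k$ steep neurons show that $\inf E=0$. □
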